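# A MINIMAX INEQUALITY WITH A NON-COMPACT EXCEPTIONAL SET, WITH APPLICATIONS TO FIXED POINTS AND EQUILIBRIUM POINTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The usual extensions of Ky Fan's minimax inequality [7] to a non-compact convex set $X$ impose a coercivity condition at every point outside a compact exceptional set $K$. Brézis–Nirenberg–Stampacchia [1] test this condition at one point $x_0$, Fan [8] on a compact convex set $X_0$, and Ding–Tan [4, Theorem 1] on the segments joining the given point to $X_0$. The weakest condition of this kind known to us, due to Chang [3] and Park [14], [15], also keeps $K$ compact.

In this paper we allow $K$ to be arbitrary. Under the remaining hypotheses of Ding and Tan, and in any topological vector space, we prove that a single connected component of $K$ contains a solution of the inequality restricted to each compact convex set containing $X_0$. Hence the inequality has a solution on $X$ as soon as each component of $K$ which meets $X_0$ is relatively compact. A more general version contains the Chang–Park condition as a strictly special case. After giving equivalent forms, we determine exactly which exceptional sets are allowed when $X$ is metrizable and either $K$ is open or $X_0$ is a point. The only obstruction is a divergent polygonal path in $K$, which in the second case must be of a special kind. We end with an application to one-person games.

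For continuous maps and variational inequalities, alternatives involving connected sets go back to Leray–Schauder [13], Browder [2] and Eaves [5]. These results, together with [4] and [14], are the closest earlier work. Our proof of Theorem 1 borrows the device of minimal essential sets from Kinoshita [10], which Yu–Xiang [17] used to study the stability of solutions of Fan's inequality.

**2. Preliminaries.** Throughout, $X$ is a non-empty convex subset of a real topological vector space $E$. We do not assume that $E$ is Hausdorff, except that "$X$ is metrizable" will mean that $E$ is Hausdorff and the relative topology of $X$ is given by a metric $d$. We write $\operatorname{co}$ for the convex hull and $\mathcal F(X)$ for the family of non-empty finite subsets of $X$.

A subset of $X$ is *relatively compact* if it lies in a compact subset of $X$. It is *compactly open* if its intersection with each compact set $S\subset X$ is open in $S$. When $X$ is metrizable, compactly open sets are open. The *fibres* of a set-valued map $G$ are the sets $G^{-1}(x)=\{y:x\in G(y)\}$.

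A *polygonal path* in $X$ is a sequence $y_0,y_1,\dots$ with $y_{n+1}\ne y_n$, together with its directed *edges* $e_n=[y_n,y_{n+1}]$. It is *divergent* if the family $(e_n)$ is locally finite in $X$. It is *simple* if consecutive edges meet only in their common vertex and other edges are disjoint.

A compact subset of a topological vector space is regular, hence normal, even without the Hausdorff axiom. This gives the following standard lemma.

LEMMA 1. *The theorems of Urysohn and Tietze hold on every compact subset $S$ of a topological vector space. If a closed set $Z\subset S$ is covered by open sets $O_1,\dots,O_k\subset S$, then there are continuous functions $\varphi_i\ge0$ on $S$, vanishing outside $O_i$, whose sum is at most $1$ on $S$ and equals $1$ on $Z$.*

The next three lemmas are needed only in Section 5.

LEMMA 2. *Let $X$ be metrizable, let $\Lambda\subset X$ be closed and locally compact, and let $\mathcal B$ be a family of subsets of $X$. Suppose that for each $y\in\Lambda$, every neighbourhood of $y$ in $X$ contains a member of $\mathcal B$ which contains a neighbourhood of $y$ in $\Lambda$. Then $\mathcal B$ has a subfamily $(B_j)$, locally finite in $X$, such that the interiors in $\Lambda$ of the sets $B_j\cap\Lambda$ cover $\Lambda$.*

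Proof. Take a locally finite open cover $(O_i)$ of $X$ with each $\Lambda\cap\operatorname{cl}_XO_i$ compact, and a closed cover $(F_i)$ with $F_i\subset O_i$. Cover each compact set $\Lambda\cap F_i$ in the required way by finitely many members of $\mathcal B$ contained in $O_i$. ∎

LEMMA 3. *Let $X$ be metrizable. Every divergent polygonal path contains a simple divergent one with the same initial point, whose edges are equally directed subsegments of distinct edges of the given path.*

Proof. Put $p_0=y_0$ and let $e_{k_0}$ be the last edge containing $p_0$. Suppose that $e_{k_j}$ is the last edge containing $p_j$. Let $e_{k_{j+1}}$ be the last edge meeting $[p_j,y_{k_j+1}]$, and let $p_{j+1}$ be the first point of this segment on $e_{k_{j+1}}$. Then $k_{j+1}>k_j$, $p_{j+1}\neq p_j$, and $p_0,p_1,\dots$ is the required path. ∎

The following facts come from the normalization, additivity and contraction properties of the fixed point index; see Granas–Dugundji [9].

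LEMMA 4. *Let $L$ be a polytope and let $G:L\to L$ be continuous. Let $O_1,\dots,O_k$ be disjoint open subsets of $L$ which together contain all fixed points of $G$. Then $\sum_i\operatorname{ind}(G,O_i)=1$. If $G(O_i)$ lies in a segment $S\subset L$, and $O_i\cap S$ is an open interval both of whose end points are moved by $G$ away from that interval, then $\operatorname{ind}(G,O_i)=-1$.*

**3. A minimax inequality.** For $f:X\times X\to\mathbb R\cup\{-\infty,+\infty\}$, a *solution* is a point $\widehat y\in X$ with $f(x,\widehat y)\le0$ for all $x\in X$. Our main result makes no topological assumption on $K$.

THEOREM 1. *Let $X_0$ be a non-empty compact convex subset of $X$, let $K$ be any subset of $X$, and suppose that $f:X\times X\to\mathbb R\cup\{-\infty,+\infty\}$ has the following properties:*

(i) *each function $f(x,\cdot)$ is lower semicontinuous on every compact subset of $X$;*

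(ii) *$\min_{x\in A}f(x,y)\le0$ whenever $A\in\mathcal F(X)$ and $y\in\operatorname{co}(A)$;*

(iii) *if $y\in X\setminus K$, then $f(x,y)>0$ for some $x\in\operatorname{co}(X_0\cup\{y\})$.*

*Then $K$ has a connected component $C$ such that, for every compact convex set $L$ with $X_0\subset L\subset X$, there is a point $y\in C\cap L$ with*
$$\sup_{x\in L}f(x,y)\le0 .$$
*In particular, $C$ meets $X_0$. If $C$ is relatively compact, then $C$ contains a solution.*

Put $P(y)=\{x\in X:f(x,y)>0\}$. By (i) the fibres of $P$ are compactly open, and (ii) says that $y\notin\operatorname{co}P(y)$ for all $y$.

For a finitely supported function $\mu:X\to[0,\infty)$, write $|\mu|=\sum_a\mu(a)$. For a finite, possibly empty, set $N\subset X$, let $\Delta_N$ be the simplex of all such $\mu$ with support in $N$ and $|\mu|\le1$. Give $W_N=X_0\times\Delta_N$ the product topology, put $W=\bigcup_NW_N$, and define
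$$\pi(z,\mu)=(1-|\mu|)z+\sum_a\mu(a)a .$$
Then $\pi$ maps the compact space $W_N$ continuously onto $\operatorname{co}(X_0\cup N)$. We call $Y\subset W$ *closed* if $Y\cap W_N$ is closed in $W_N$ for every $N$.

LEMMA 5. *Assume* (i)–(iii). *For each $a\in X$, let $V_a$ be a compactly open subset of $X$ contained in $P^{-1}(a)$. Then there is a closed set $Y\subset W$ such that*

(a) *$\pi(Y)$ is a connected subset of $K$;*

(b) *if $(z,\mu)\in Y$ and $\mu(a)>0$, then $\pi(z,\mu)\in\operatorname{cl}_XV_a$;*

(c) *for each finite $N\subset X$ there is $p\in Y\cap W_N$ with $\pi(p)\notin\bigcup_{a\in N}V_a$.*

Proof. *Step 1.* The condition in (iii) need not be open in $y$, so we first replace it by an open condition on $W$. For $p=(z,\mu)\in W$, let $Q(p)$ be the set of $w\in X_0$ for which there is a finitely supported $\nu:X\to[0,\infty)$ satisfying
$$(1-|\mu|)\nu(a)<\mu(a)\ \text{ for }a\in\operatorname{supp}\nu,\qquad x:=\frac{w+\sum_a\nu(a)a}{1+|\nu|}\in P(\pi(p)).\tag{3.1}$$
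For fixed $w$ and $\nu$ these conditions define an open subset of $W_N$. Hence $Q^{-1}(w)\cap W_N$ is open in $W_N$. We claim that
$$Q(p)=\emptyset\ \Longrightarrow\ \pi(p)\in K,\tag{3.2}$$
$$\operatorname{supp}\mu\subset P(\pi(p))\ \Longrightarrow\ z\notin\operatorname{co}Q(p).\tag{3.3}$$

Write $y=\pi(p)$. If $y\notin K$, then $x=(1-s)y+su\in P(y)$ for some $u\in X_0$ and $s\in[0,1]$, and $s>0$ because $y\notin P(y)$. Put
$$c=(1-s)(1-|\mu|)+s,\qquad w=\frac{(c-s)z+su}{c},\qquad \nu=\frac{1-s}{c}\,\mu .$$
Then $w\in X_0$, $1+|\nu|=1/c$, $c\,(w+\sum_a\nu(a)a)=x$ and $(1-|\mu|)\nu=(1-s/c)\mu$. Thus $w\in Q(p)$, which proves (3.2).

Next let $\operatorname{supp}\mu\subset P(y)$ and $w\in Q(p)$. With $\nu$ and $x$ as in (3.1),
$$\pi(w,\mu)=(1-|\mu|)(1+|\nu|)\,x+\sum_a\big(\mu(a)-(1-|\mu|)\nu(a)\big)a .$$
This is a convex combination of $x$ and points of $\operatorname{supp}\mu$, so it belongs to $\operatorname{co}P(y)$. Since $\pi(\cdot,\mu)$ is affine, $z\in\operatorname{co}Q(p)$ would give $y\in\operatorname{co}P(y)$. This proves (3.3).

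*Step 2.* Call a continuous map $g:W_N\to\Delta_N$ *admissible* if $g(p)(a)>0$ implies $\pi(p)\in V_a$. For such a map put
$$Z(g)=\{(z,\mu)\in W_N:g(z,\mu)=\mu\},$$
which is closed in $W_N$. Call a closed set $Y\subset W$ *essential* if it meets $Z(g)$ for every finite $N$ and every admissible $g$ on $W_N$.

Let $R$ be the set of all $p=(z,\mu)\in W$ such that $Q(p)=\emptyset$ and $\pi(p)\in\operatorname{cl}_XV_a$ for each $a\in\operatorname{supp}\mu$. This set is closed, and we show that it is essential.

Suppose that $R\cap Z(g)=\emptyset$ for an admissible $g$ on $W_N$. If $p=(z,\mu)\in Z(g)$, then $\pi(p)\in V_a$ for all $a\in\operatorname{supp}\mu$. Hence $\operatorname{supp}\mu\subset P(\pi(p))$ and $Q(p)\ne\emptyset$. Cover $Z(g)$ by sets $Q^{-1}(w_i)\cap W_N$, $1\le i\le k$, and take functions $\varphi_i$ as in Lemma 1. Fix $w_0\in X_0$ and put $\varphi_0=1-\sum_{i\ge1}\varphi_i$. For $t=(t_0,\dots,t_k)$ in the standard simplex and $\mu\in\Delta_N$, write $p=(\sum_it_iw_i,\mu)$. By Brouwer's theorem the map
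$$(t,\mu)\mapsto\big((\varphi_0(p),\dots,\varphi_k(p)),\,g(p)\big)$$
has a fixed point. There $p\in Z(g)$, so $t_0=0$ and $\sum_it_iw_i\in\operatorname{co}Q(p)$. This contradicts (3.3).

Since each $Z(g)$ is compact, the intersection of a chain of essential sets is essential. By Zorn's lemma, $R$ contains a minimal essential set $Y$. It satisfies (b), and $\pi(Y)\subset K$ by (3.2).

*Step 3.* Suppose that $\pi(Y)$ is not connected. Pulling back a separation by $\pi$, we write $Y$ as a disjoint union of non-empty closed sets $Y_1,Y_2$. By minimality there are admissible maps $g_i:W_{N_i}\to\Delta_{N_i}$ with $Y_i\cap Z(g_i)=\emptyset$. Put $N=N_1\cup N_2$.

For $a\in N_i$, consider the function equal to $g_i(\cdot)(a)$ on $W_{N_i}$ and to $0$ on $W_N\setminus\pi^{-1}(V_a)$. It is well defined and continuous on the union of these two closed sets, so it extends continuously to a function $W_N\to[0,1]$. Dividing these extensions by the maximum of their sum and $1$, we obtain an admissible extension
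$$\overline g_i:W_N\to\Delta_{N_i}\subset\Delta_N$$
of $g_i$.

Choose a continuous $\theta:W_N\to[0,1]$ equal to $1$ on $Y_1\cap W_N$ and to $0$ on $Y_2\cap W_N$. The map $g=\theta\overline g_1+(1-\theta)\overline g_2$ is admissible, so there is $p=(z,\mu)\in Y_i\cap Z(g)$ for some $i$. Then $\mu=\overline g_i(p)\in\Delta_{N_i}$. Hence $p\in W_{N_i}$ and $\mu=g_i(p)$, contrary to the choice of $g_i$. This proves (a).

*Step 4.* If (c) fails for $N$, Lemma 1 gives an admissible $g$ on $W_N$ with $|g(p)|=1$ on $Y\cap W_N$. Take $p=(z,\mu)\in Y\cap Z(g)$. Then $|\mu|=1$, so
$$\pi(p)\in\operatorname{co}(\operatorname{supp}\mu)\subset\operatorname{co}P(\pi(p)),$$
which contradicts (ii). ∎

Proof of Theorem 1. Apply Lemma 5 with $V_a=P^{-1}(a)$, and let $C$ be the component of $K$ containing $\pi(Y)$. Let $L$ be compact and convex with $X_0\subset L\subset X$. The sets
$$\{y\in\operatorname{cl}_L(C\cap L):f(x,y)\le0\},\qquad x\in L,$$
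are closed in $L$, and they have the finite intersection property by (c). Let $y$ be a common point. Since $\operatorname{co}(X_0\cup\{y\})\subset L$, condition (iii) gives $y\in K$. As $C$ is closed in $K$, we have $y\in C$. The choice $L=X_0$ shows that $C$ meets $X_0$.

If $C$ lies in a compact set $S\subset X$, the same argument applies to the sets $\{y\in\operatorname{cl}_SC:f(x,y)\le0\}$, $x\in X$, and gives a solution in $C$. ∎

COROLLARY 1. *Assume* (i)–(iii). *If each component of $K$ which meets $X_0$ is relatively compact, then one of these components contains a solution.*

Theorem 1 of Ding–Tan [4] is the case in which $K$ is compact. Even then, Corollary 1 adds that a solution is connected to $X_0$ within $K$. More generally, we have the following result.

THEOREM 2. *Assume* (i)–(iii) *and*

(iv) *for each component $C$ of $K$ meeting $X_0$ there is a compact set $K_C\subset X$ with the following property: every $N\in\mathcal F(X)$ lies in a compact convex set $L$, with $X_0\subset L\subset X$, such that $\sup_{x\in L}f(x,y)>0$ for all $y\in(C\cap L)\setminus K_C$.*

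*Then $f$ has a solution.*

Proof. Take $C$ from Theorem 1. For $N$ and $L$ as in (iv), the point $y\in C\cap L$ given by that theorem lies in $K_C$. Hence the sets $\{y\in K_C:f(x,y)\le0\}$, $x\in X$, which are closed in $K_C$, have the finite intersection property. ∎

If $K=X$ and $X_0$ is a point, then (iii) is void and (iv) is the Chang–Park condition. The next example shows that Corollary 1 applies where that condition fails, even for a continuous function with a unique solution.

EXAMPLE 1. Let $X=\mathbb R^2=\mathbb C$, and put
$$\varrho(y)=\big(|\operatorname{Re}y|^{1/2}+|\operatorname{Im}y|^{1/2}\big)^2,\qquad v(y)=-e^{i\varrho(y)}y,\qquad f(x,y)=\langle v(y),x-y\rangle .$$
Conditions (i) and (ii) hold. Take any $X_0$ and any $x_0\in X_0$. On the closed curve $\varrho=2\pi n$ we have $f(x_0,y)=|y|^2-\langle x_0,y\rangle$, which is positive for large $n$. So (iii) holds with $K$ the complement of these curves, $n$ large. All components of $K$ are bounded.

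Now let $L$ be any compact convex set containing $\{\varrho\le3\pi\}$ in its interior, and put $r=\min_{\partial L}\varrho>3\pi$. Then $r,ir\in L$, so $(r+ir)/2\in L$ and $\max_{\partial L}\varrho\ge2r$. For $w\notin L$, let $y(w)$ be the nearest point of $L$, and let $\alpha(w)\in(-\pi/2,\pi/2)$ be the argument of $(w-y(w))/y(w)$. The continuous function $\varrho(y(w))+\pi-\alpha(w)$ has oscillation greater than $2\pi$ on the connected set $\mathbb C\setminus L$, so it takes a value in $2\pi\mathbb Z$. At the corresponding point $y\in\partial L$, the vector $v(y)$ is an outward normal to $L$. Thus $f(x,y)\le0$ for all $x\in L$, and no compact set satisfies the Chang–Park condition.

**4. Equivalent forms.** As in [7] and [4], the inequality can be restated for set-valued maps.

THEOREM 1′ (Maximal Element Version). *Let $X_0\subset X$ be non-empty, compact and convex, let $K\subset X$, and let $G$ assign a subset of $X$ to each point of $X$. Suppose that*

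(i) *the fibres of $G$ are compactly open;*

(ii) *$y\notin\operatorname{co}G(y)$ for all $y\in X$;*

(iii) *$\operatorname{co}(X_0\cup\{y\})\cap\operatorname{co}G(y)\neq\emptyset$ for all $y\in X\setminus K$.*

*Then $K$ has a component $C$ such that every compact convex set $L$ with $X_0\subset L\subset X$ contains a point $y\in C$ with $L\cap\operatorname{co}G(y)=\emptyset$. If $C$ is relatively compact, then $G(\widehat y)=\emptyset$ for some $\widehat y\in C$.*

Proof. Each fibre of $\operatorname{co}G$ is a union of finite intersections of fibres of $G$, so it is compactly open (cf. [16, Lemma 5.1]). Apply Theorem 1 to the characteristic function of $\{(x,y):x\in\operatorname{co}G(y)\}$. ∎

Conversely, taking $G=P$ gives Theorem 1. The following fixed point theorem is immediate from Theorem 1′, and contains Theorems 3, 3′ and 3″ of [4].

COROLLARY 2. *Let $G$ have non-empty values and satisfy conditions* (i) *and* (iii) *of Theorem 1′. If each component of $K$ meeting $X_0$ is relatively compact, then $\widehat y\in\operatorname{co}G(\widehat y)$ for some $\widehat y\in X$.*

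Fan's intersection lemma [6] requires one of the sets to be compact. One component of that set is enough.

COROLLARY 3. *Let $x_0\in D\subset X$. Let $F(x)$, $x\in D$, be subsets of $X$ with compactly open complements, such that $\operatorname{co}(A)\subset\bigcup_{x\in A}F(x)$ for all $A\in\mathcal F(D)$. If the component of $x_0$ in $F(x_0)$ is relatively compact, then it meets $\bigcap_{x\in D}F(x)$.*

Proof. Use Theorem 1′ with $G(y)=\{x\in D:y\notin F(x)\}$, $X_0=\{x_0\}$ and $K=F(x_0)$. ∎

**5. Optimal exceptional sets.** In this section, (i)–(iii) refer to Theorem 1, and $X_0$ is a non-empty compact convex subset of $X$. We call the pair $(X_0,K)$ *sufficient* if every $f$ satisfying (i)–(iii) has a solution. For metrizable $X$, the existence statement of Corollary 1 can be sharpened.

THEOREM 3. *Let $X$ be metrizable. If $(X_0,K)$ is not sufficient, then $K$ contains a connected, locally compact, non-compact set which is closed in $X$ and meets $X_0$.*

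Proof. Let $f$ satisfy (i)–(iii) and have no solution. The open cover $(P^{-1}(a))$ of $X$ has a locally finite open refinement $(V_a)$ with $V_a\subset P^{-1}(a)$. Take $Y$ from Lemma 5 and put $C=\pi(Y)$. This is a connected subset of $K$. By (c), it meets $X_0$ and is not covered by finitely many $V_a$, so it is not compact.

Each point of $X$ has a closed neighbourhood $U$ which meets $\operatorname{cl}_XV_a$ only for $a$ in a finite set $N$. By (b), $C\cap U=\pi(Y\cap W_N)\cap U$, and this set is compact. Hence $C$ is closed and locally compact. ∎

For open $K$ this leads to an exact criterion. The converse part uses Klee's idea [11] of shifting along a closed ray.

THEOREM 4. *Let $X$ be metrizable and let $K$ be open in $X$. Then $(X_0,K)$ is sufficient if and only if $K$ contains no divergent polygonal path starting in $X_0$.*

Proof. Suppose that the pair is not sufficient, and take $C$ from Theorem 3. Each $y\in C$ has arbitrarily small open neighbourhoods $B\subset K$ which are star-shaped about $y$ and for which $B\cap C$ is relatively compact. By Lemma 2, a locally finite family $(B_j)$ of such sets covers $C$.

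Join $j$ to $k$ if $B_j\cap B_k\cap C\ne\emptyset$. This graph is connected, infinite and locally finite. By König's lemma it has an infinite path with distinct vertices, starting from a set $B_j$ which meets $C\cap X_0$. Passing through the centres and the successive intersections of these sets, we obtain a divergent polygonal path in $K$ starting in $X_0$.

Conversely, let $y_0,y_1,\dots$ be such a path. By Lemma 3 we may take it simple. Its piecewise linear parametrization $\gamma$, with $\gamma(n)=y_n$, is a homeomorphism of $[0,\infty)$ onto a closed subset of $X$. By Tietze's theorem there is a continuous $h:X\to[0,\infty)$ with $h(\gamma(t))=t+1$ and $h=0$ on $X\setminus K$. Put
$$P(y)=\{y_n:|h(y)-n|<1\}.$$
The map $P$ has non-empty values and open fibres, and $P(y)=\{y_0\}$ outside $K$. The set $\operatorname{co}P(y)$ lies in $\{\gamma(t):t>h(y)-1\}$, so it does not contain $y$. The characteristic function of $\{(x,y):x\in P(y)\}$ therefore satisfies (i)–(iii) and has no solution. ∎

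We turn to arbitrary $K$, with $X_0=\{x_0\}$. An *escape path* for $(x_0,K)$ is a divergent polygonal path with $y_0=x_0$ such that, for each $n$,

(E1) there is $\varepsilon_n>0$ with $x_0+\lambda(e_n-x_0)\subset K$ whenever $|\lambda-1|<\varepsilon_n$;

(E2) $y_{n+1}-y_n$ is not a positive multiple of $x_0-y_n$.

Thus each edge stays in $K$ under homotheties about $x_0$ close to the identity, and no edge points straight at $x_0$.

THEOREM 5. *Let $X$ be metrizable, let $x_0\in X$, and let $K$ be any subset of $X$. Then $(\{x_0\},K)$ is sufficient if and only if there is no escape path for $(x_0,K)$.*

The first half of the proof is related in spirit to the path-following method of van der Laan–Talman [12].

Proof. By translation we may assume that $x_0=0$. In Steps 1–3 we suppose that $f$ satisfies (i)–(iii) and has no solution, and we find an escape path. Steps 4–6 prove the converse.

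*Step 1: boxes.* Take a partition of unity $(\varphi_a)_{a\in X}$ whose closed supports $S_a\subset P^{-1}(a)$ form a locally finite family. Put
$$g(y)=\sum_a\varphi_a(y)a,\qquad A(y)=\{a:y\in S_a\},\qquad \Pi_y=\operatorname{co}(\{0\}\cup A(y)).$$
The map $g$ is continuous and has no fixed point, by (ii). The set
$$\Lambda=\{y\in X:y\in[0,g(y)]\}$$
is closed and contains $0$. Each $y$ has an open neighbourhood $U_y$ such that $A(y')\subset A(y)\subset P(y')$ for all $y'\in U_y$. Then
$$g(U_y)\subset\operatorname{co}A(y),\qquad \Lambda\cap U_y\subset\Pi_y\cap U_y\subset K.\tag{5.1}$$
To see the last inclusion, write $y'\in\Pi_y\cap U_y$ as $tu$, with $t\in[0,1]$ and $u\in\operatorname{co}P(y')$. If $y'\notin K$, then $sy'\in P(y')$ for some $s\in[0,1]$. Hence $y'\in[sy',u]\subset\operatorname{co}P(y')$, which is impossible. It follows from (5.1) that $\Lambda$ is locally compact.

A *box* is a polytope $B=y+\delta(\Pi_y-y)$ contained in $U_y$, where $y\in\Lambda$ and $0<\delta<1$. It is a neighbourhood of $y$ in $\Pi_y$. Since $y=tg(y)$ with $t<1$, we have $B\subset\kappa\Pi_y$ for $\kappa=(1-\delta)t+\delta<1$. Thus (5.1) gives
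$$\lambda B\subset K\quad\text{for all $\lambda$ close to $1$}.\tag{5.2}$$

Call $B$ *thick* if $\dim\Pi_y\ge2$, and *thin* otherwise. Note that $0\notin\operatorname{co}A(y)$, since $y\in\Pi_y\setminus\operatorname{co}A(y)$. So in the thin case $\Pi_y=[0,a]$ with $a\in A(y)$. For $y'\in B$, the segment $\operatorname{co}A(y)$ contains $a$ and $g(y')$ but not $y'$. Hence a thin box lies in $\Lambda$, and $g$ moves each of its points outwards along $\Pi_y$.

By Lemma 2 we fix a locally finite family of boxes $B_j$ such that the interiors $I_j$ of $B_j\cap\Lambda$ in $\Lambda$ cover $\Lambda$. Write $p\to q$ if $p$ and $q$ lie in a common $B_j$ and either

- $B_j$ is thick and $q\ne0$, or
- $B_j$ is thin and $p\in[0,q]$.

In both cases $p$ can be joined to $q$ in $B_j$ by at most two edges satisfying (E1) and (E2). Indeed, (E1) follows from (5.2). The direct edge satisfies (E2), except possibly when $B_j$ is thick, $p\neq0$ and $q\in\mathbb Rp$. In that case we pass through a point of $B_j\setminus\mathbb Rp$.

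Let $\Omega$ consist of $0$ and all points reachable from $0$ by finitely many moves $\to$.

*Step 2: $\Omega$ meets infinitely many $B_j$.* Suppose not. Then the closure $\Omega_0$ of $\Omega\cap\Lambda$ is compact.

Let $c\in I_j$ be a boundary point of $\Omega_0$ in $\Lambda$. A thick box is either contained in $\Omega$ or disjoint from it, so $B_j$ is thin. Then $\Omega\cap B_j$ is a subinterval containing the outer end of $B_j$, and $c$ must be its inner end point. Moreover, $c$ is not the inner end point of $B_j$, for otherwise $B_j\subset\Omega_0$. In particular $c\ne0$.

There are therefore only finitely many boundary points $c_1,\dots,c_k$, where $k\ge0$. Put $c_i'=(1-\eta)c_i$. For small $\eta>0$ the segments $[c_i',c_i]$ are disjoint, lie in the corresponding sets $I_j$, and meet $\Omega_0$ only in $c_i$. The set
$$\Omega_1=\Omega_0\cup\bigcup_i(c_i',c_i)$$
is then open in $\Lambda$.

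Choose an open set $O\supset\Omega_0$ meeting only finitely many $S_a$. Choose a continuous $\theta:X\to[0,1]$ equal to $1$ on $\Omega_0$ and to $0$ on $(\Lambda\setminus\Omega_1)\cup(X\setminus O)$. The map $G=\theta g$ takes its values in a polytope $L\subset X$. We may assume that $L$ contains the segments $\Pi_y$ of the thin boxes just considered.

Every fixed point of $G$ belongs to $\Lambda$. None belongs to $\Omega_0$, where $G=g$. None belongs to $\Lambda\setminus\Omega_1$, where $G=0\in\Omega_0$. So all fixed points lie in the intervals $(c_i',c_i)$.

Choose disjoint open sets $O_i\subset L$ such that $O_i\subset U_y$ and $O_i\cap\Pi_y=(c_i',c_i)$, where $y$ is the point defining the box of $c_i$. Then $G(O_i)\subset\Pi_y$. Also $G(c_i')=0$, while $G(c_i)=g(c_i)$ lies beyond $c_i$. Lemma 4 gives $1=-k$, a contradiction.

*Step 3: an escape path.* Call $0$ and the vertices of the polytopes $B_j\cap B_l$ (with $j=l$ allowed) *nodes*. Each box of our family contains finitely many nodes, and each node lies in finitely many boxes.

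Consider a chain $0\to p_1\to\dots\to p_n$ with all $p_i\ne0$. Let its $i$th move take place in the box $B^{(i)}$, and let $B^{(n+1)}$ be any box of the family containing $p_n$. We replace $p_i$ by a node $q_i\in B^{(i)}\cap B^{(i+1)}$ as follows. If both boxes are thick, take any non-zero vertex of their intersection. Otherwise take the first node on the half-line $\{\lambda p_i:\lambda\ge1\}$. This node lies in the intersection, because the outer end of the intersection is a node. The second rule preserves order on half-lines, so $0\to q_1\to\dots\to q_n$.

By Step 2, infinitely many nodes can thus be reached from $0$ through nodes. König's lemma yields an infinite chain $0\to q_1\to q_2\to\cdots$ of distinct nodes. It uses each box only finitely often. Replacing its moves by edges, as in Step 1, we obtain an escape path.

*Step 4: general position.* Now suppose that an escape path is given. Call an edge *radial* if its end points are linearly dependent, and *transversal* otherwise. By (E2), radial edges run outwards along half-lines from $0$, and $y_n\neq0$ for $n\ge1$. By a *plane* we mean a two-dimensional linear subspace.

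Choose positive numbers $\lambda_0<\lambda_1<\cdots$ tending to $1$, with $\lambda_n>1-\varepsilon_n$. Replace $e_n$ by $\lambda_ne_n$, and insert the radial edges $[\lambda_ny_{n+1},\lambda_{n+1}y_{n+1}]$. The result is again an escape path; it is divergent because $\lambda_n\to1$.

A transversal edge meets each line through $0$ at most once. So, by avoiding finitely many values when choosing each $\lambda_n$, we can arrange that two distinct new transversal edges meet only if they lie in one plane and neither contains an end point of the other. Lemma 3 now gives a simple escape path $\Gamma$ with the following additional property:

(E3) two consecutive transversal edges lie in one plane, and $K$ contains a neighbourhood of their common vertex in that plane.

Here the neighbourhood comes from (E1), since the vertex is an interior point of a transversal edge of the preceding path.

*Step 5: a map near $\Gamma$.* Let $J_1,J_2,\dots$ be the maximal runs of consecutive transversal edges of $\Gamma$. There may be none, and the last may be infinite. Each $J_i$ lies in a plane $E_i$, on which we fix a Euclidean structure and an orientation. For $y\in\Gamma$ define a convex cone $H_y$ as follows:

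- if $y$ is in no $J_i$, then $H_y$ is the half-line from $0$ containing an edge through $y$;
- if $y$ is an end point of $J_i$, then $H_y$ is the closed half-plane of $E_i$ bounded by $\mathbb Ry$ which contains the adjacent edge of $J_i$;
- if $y$ is any other point of $J_i$, then $H_y=E_i$.

By (E1) and (E3), $K$ contains a neighbourhood of $y$ in $H_y$.

We thicken each $J_i$ to a strip. Through each vertex $y$ of $J_i$ draw a short segment in $E_i$ with midpoint $y$. Place it on the line $\mathbb Ry$ if $y$ is an end point of $J_i$, and on the line bisecting the angle between the two edges otherwise. Joining corresponding ends of consecutive segments produces a quadrilateral on each side of each edge. Let $D_i^+$ be the union of the quadrilaterals on the right of $J_i$, let $D_i^-$ be the union of those on the left, and put $D_i=D_i^+\cup D_i^-$.

Each edge of $\Gamma$ is compact and has positive distance from the union of the edges disjoint from it. So the segments can be taken short enough for the following to hold:

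- the quadrilaterals form a locally finite family in $X$;
- the $D_i$ are disjoint subsets of $K\setminus\{0\}$, and $D_i^+\cap D_i^-=J_i$;
- $\Gamma\cap D_i$ consists of $J_i$ and, at each end point of $J_i$, the half of the short segment lying on the adjacent radial edge.

We call such a half-segment a *foot*. It is a side of exactly one of the half-strips $D_i^\pm$. The set $D=\Gamma\cup\bigcup_iD_i\subset K$ is closed in $X$, and it contains a neighbourhood of $y$ in $H_y$ for every $y\in\Gamma$.

On each half-strip choose a continuous function $\alpha\ge0$ which vanishes exactly on its feet and which, near a foot, equals the angle at $0$ between $y$ and that foot. Using the Euclidean distance in $E_i$, put
$$\omega(y)=\pm\min\{\alpha(y),\operatorname{dist}(y,J_i)\}\qquad\text{for }y\in D_i^\pm .$$
This function is continuous on $D_i$ and vanishes exactly on $\Gamma\cap D_i$. For $y\in D_i$, let $r(y)$ be obtained by rotating $y$ about $0$ counterclockwise through the angle $\omega(y)$. On $\Gamma$ put $r(y)=y$, except on a short initial piece $[0,b]$ of the first edge, disjoint from the strips, where we put $r(y)=b$. Then $r$ is continuous on $D$, and we claim that
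$$\text{for each $y\in\Gamma$, $r$ maps a neighbourhood of $y$ in $D$ into $H_y$.}\tag{5.3}$$

This needs checking only on the feet. Since radial edges run outwards, the foot at the initial point of $J_i$ is on the side nearer to $0$, and the foot at the terminal point is on the side farther from $0$. Also, an edge running counterclockwise has $0$ on its left, and one running clockwise has $0$ on its right. In each of the four resulting cases, near the end in question the half-strip containing the foot is rotated towards the line of the foot, and the other half-strip is rotated away from it. The first is not carried across the line, because $|\omega|\le\alpha$. This proves (5.3) at the end points of $J_i$. Near any other point of a foot we have $|\omega|=\alpha$, so $r$ takes its values on the half-line containing the foot. Thus (5.3) holds.

By (E1) there is a continuous $\varepsilon:D\to(0,\infty)$ with $(1+2\varepsilon(y))r(y)\in X$ for all $y\in\Gamma$. Put
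$$\psi(y)=(1+\varepsilon(y))\,r(y).$$
For $y\in\Gamma$ we have $\psi(y)\ne y$, and by convexity $X$ contains a neighbourhood of $\psi(y)$ in $H_y$. In view of (5.3), we may intersect $D$ with a closed neighbourhood of $\Gamma$ so as to have $\psi(D)\subset X$ and $|\omega|<\pi$. Then
$$y\notin[0,\psi(y)]\qquad\text{for all }y\in D\setminus\Gamma.\tag{5.4}$$

*Step 6: a function without solutions.* For each $y\in D$ there are a compact convex set $T_y$ and a number $\varrho(y)\in(0,1]$ such that the ball $M_y=\{v\in X:d(v,y)<3\varrho(y)\}$ satisfies
$$\psi(D\cap M_y)\subset T_y,\qquad M_y\cap T_y=\emptyset,\qquad M_y\cap\operatorname{co}(\{0\}\cup T_y)\subset D.\tag{5.5}$$
For $y\in\Gamma$, take for $T_y$ a small neighbourhood of $\psi(y)$ in $H_y$, and use (5.3) and the fact that $D$ contains a neighbourhood of $y$ in $H_y$. For $y\in D\setminus\Gamma$, use (5.4) to take a disc about $\psi(y)$ in the relevant plane $E_i$ with $y\notin\operatorname{co}(\{0\}\cup T_y)$.

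For $v\in X$ define
$$P_1(v)=\{\psi(y):y\in D,\ d(v,y)<\varrho(y)\},\qquad
P(v)=\begin{cases}P_1(v)&\text{if }v\in D,\\ P_1(v)\cup\{0\}&\text{if }v\notin D.\end{cases}$$
The map $P$ has non-empty values and open fibres, and $0\in P(v)$ for $v\notin K$. We check that $v\notin\operatorname{co}P(v)$.

If $P_1(v)=\emptyset$, then $v\notin D$, so $v\neq0$ and $P(v)=\{0\}$. Otherwise, among the points $y\in D$ with $d(v,y)<\varrho(y)$, choose one for which $\varrho(y)$ exceeds half the supremum of these radii. Then $v$ and all these points lie in $M_y$, so $P_1(v)\subset T_y$. The second relation in (5.5) settles the case $v\in D$, and the third settles the case $v\notin D$.

Hence the characteristic function of $\{(x,v):x\in P(v)\}$ satisfies (i)–(iii) and has no solution. ∎

The function constructed in Step 6 satisfies $f(x_0,y)>0$ for all $y\notin K$. So Theorem 5 also gives the exact substitute for compactness in Fan's lemma [6] on a metrizable $X$. Namely, consider all families of closed sets $F(x)\subset X$, $x\in X$, which satisfy the covering condition of Corollary 3 and have $F(x_0)\subset K$. Every such family has a common point if and only if there is no escape path for $(x_0,K)$.

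Theorem 5 admits sets which Theorem 3 does not. For instance, let $X=\mathbb R^2$, and let $K$ have empty interior and contain no half-line from $x_0$. Then $(\{x_0\},K)$ is sufficient, although $K$ may be a closed, connected, unbounded set containing $x_0$.

We do not give an exact criterion when $X_0$ is not a point and $K$ is not open. The next example shows that polygonal paths cannot provide one.

EXAMPLE 2. Let $X=[-1,1]\times[0,\infty)$, $X_0=[-1,1]\times\{0\}$ and $K=\{(s,t)\in X:s=1/(t+2)\}$. Let $P(s,t)$ consist of the points $(0,h)\in X$ with $h(1-|s|)>t$, together with $(1,0)$ if $s<1/(t+2)$, and with $(-1,0)$ if $s>1/(t+2)$. The map $P$ has non-empty values and open fibres, and $P(y)$ meets $X_0$ for $y\notin K$.

Suppose that $(s,t)\in\operatorname{co}P(s,t)$. This is clearly impossible for $|s|=1$. For $|s|<1$ it gives $t=(1-|s|)h$ for some $h$ with $(1-|s|)h>t$, again impossible. Thus $(X_0,K)$ is not sufficient, although $K$ contains no segment.

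**6. Application to one-person games.** We finally weaken the compactness of $K$ in Theorem 4 of Ding–Tan [4], using the auxiliary map from their proof. Here $X$ is again a convex set in an arbitrary topological vector space.

THEOREM 6. *Let $A$, $B$ and $P$ assign subsets of $X$ to the points of $X$, let $X_0\subset X$ be non-empty, compact and convex, and let $K\subset X$. Suppose that*

(a) *$A$ and $P$ have compactly open fibres;*

(b) *$A(y)\ne\emptyset$, $\operatorname{co}A(y)\subset B(y)$ and $y\notin\operatorname{co}P(y)$ for all $y\in X$;*

(c) *the map $y\mapsto\operatorname{cl}_XB(y)$ is upper semicontinuous;*

(d) *$\operatorname{co}(X_0\cup\{y\})$ meets $\operatorname{co}(A(y)\cap P(y))$ for all $y\in X\setminus K$;*

(e) *each component of $K$ meeting $X_0$ is relatively compact.*

*Then some component of $K$ meeting $X_0$ contains an equilibrium point, that is, a point $\widehat y$ with $\widehat y\in\operatorname{cl}_XB(\widehat y)$ and $A(\widehat y)\cap P(\widehat y)=\emptyset$.*

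Proof. Since $X$ is regular, (c) implies that $H=\{y\in X:y\in\operatorname{cl}_XB(y)\}$ is closed in $X$. Put $G(y)=A(y)\cap P(y)$ for $y\in H$, and $G(y)=A(y)$ otherwise. The fibres
$$G^{-1}(x)=A^{-1}(x)\cap\big(P^{-1}(x)\cup(X\setminus H)\big)$$
are compactly open. By (b), $y\notin\operatorname{co}G(y)$ for all $y$, and (d) gives condition (iii) of Theorem 1′. By that theorem and (e), some component of $K$ meeting $X_0$ contains a point $\widehat y$ with $G(\widehat y)=\emptyset$. As $A(\widehat y)\ne\emptyset$, we have $\widehat y\in H$, and hence $A(\widehat y)\cap P(\widehat y)=\emptyset$. ∎
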